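# Lower Bounds on the Number of Rescalings in the Polynomial-Time Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Dunagan and Vempala finds a point in an $n$-dimensional cone of radius $\rho$ using $O(n\log(1/\rho))$ rank-one rescalings. We show that this is optimal, already for $n$ constraints, among all algorithms that use bounded rank-one rescalings and read the rescaled rows with a small adversarial error. In exact arithmetic, their algorithm needs this many rescalings on an explicit matrix. On individual inputs the bound can be improved. A variant uses $O(\log(\omega/\rho^n)+n\log n)$ rescalings in expectation, where $\omega$ is the solid angle of the cone. On every input whose constraints are about equally tight, the original algorithm needs about this many to make the radius large.

## 1 Introduction

Linear programming reduces to finding a nonzero point in a cone
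$$K=\{y\in\mathbb R^n: Ay\ge0\},$$
where $A$ has rows $a_1,\dots,a_m$ and $K$ has an interior. Write $\bar a=a/|a|$. The *radius* of $A$ is $\rho=\max_{|z|=1}\min_i\bar a_i\cdot z$, and a maximizer $z$ is the *center*. The classical perceptron algorithm takes at most $1/\rho^2$ steps. Dunagan and Vempala [8] made it polynomial by repeatedly stretching the rows along a nearly feasible direction. After $O(n\log(1/\rho))$ stretches by a factor of 2, the radius reaches $1/4n$.

Later work extended the method to conic systems [1], and gave deterministic and faster rescalings [2, 5, 9, 10, 14]. These algorithms spend different amounts of work between rescalings, but their bounds on the number of rescalings keep the factor $n$. The factor is not forced by geometry, since $\lceil\log_2(1/\rho)\rceil$ stretches along the center always suffice. Nor does it follow from the $\Omega(n\log(1/\rho))$ lower bound on separation oracle calls [13], since an algorithm may make polynomially many calls between two rescalings. Li and Terlaky [12] showed that one deterministic rescaling can decrease $\rho$. We know of no earlier lower bound showing that the factor $n$ is needed.

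In this paper we first settle the worst case in two models.

* Suppose $\rho\ge\rho_0$, where $\rho_0\le n^{-8}$, and an algorithm sees the normalized rescaled rows with adversarial error $\rho_0^{1/8}$. It may stretch or shrink along any directions, by factors of at most 2, and may compute without limit. Then it needs $\Omega(n\log(1/\rho_0))$ rescalings, even for $m=n$ (Theorem 3.2).
* The algorithm of [8], in exact arithmetic, runs for $\Omega(n\log(1/\rho))$ iterations on an explicit $n\times n$ matrix (Theorem 3.5).

We then consider individual inputs. Let $\omega$ be the fraction of the unit ball that lies in $K$, and put
$$V=\ln(\omega/\rho^n).$$
A cap of radius $\rho$ gives $\omega\ge\rho^{n-1}/2n$. Hence
$$\ln(1/\rho)-\ln 2n\ \le\ V\ \le\ n\ln(1/\rho).\tag{1}$$
We give a variant of the algorithm that uses $O(V+n\log n)$ rescalings in expectation on every input (Theorem 4.3). For a fixed linear program with an interior point and a unique optimum, this is asymptotically $O(1)$ rescalings per bit of accuracy, whatever the dimension.

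For the converse, let $\tau\ge\rho$ be the largest slack $\bar a_i\cdot y$ of any unit vector $y\in K$. On every input, the algorithm of [8] needs $\Omega(V)-O(n\log(n\tau/\rho)+\log m)$ iterations to bring the radius to $1/4n$ (Theorem 3.3). The ratio $\tau/\rho$ is polynomial for cones obtained by rotating a well-rounded polytope at random and then squeezing it arbitrarily (Lemma 3.4).

The quantity $V$ is complementary to the potential $\ln(1/\omega)$ used in [2, 5, 10, 14], where the rows are shrunk along thin directions. The two add up to $n\ln(1/\rho)$.

## 2 The Algorithms

Throughout, $n$ exceeds a suitable absolute constant, $c$ and $C$ denote positive absolute constants, and $\sigma=1/32n$. An algorithm keeps an invertible matrix $B$, initially $I$. The *current rows* are the normalized rows of $AB$, and $\rho(B)$ is their radius. An *update* along a unit vector $v$ with factor $\gamma>0$ is
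$$B\leftarrow B\,(I+(\gamma-1)vv^T).$$
Its *cost* is $|\ln\gamma|$.

It is convenient to describe the algorithm of [8] in *rounds*. A round starts with $x=g$, a uniformly random unit vector. While some current row $b$ has $b\cdot\bar x\le-\sigma$, it takes the *improvement step* $x\leftarrow x-(b\cdot x)b$, at most $\lceil\ln n/\sigma^2\rceil$ times. The round *succeeds* if it ends with $x\ne0$ and no such row. In that case $B$ is updated along $\bar x$ with factor 2.

An *iteration* is a perceptron phase of at most $16n^2$ steps, followed by rounds until one succeeds. The algorithm halts if either part produces a feasible point. The choice among violated rows is left open, and all our results hold for every way of making it.

Our general lower bounds concern two classes of algorithms.

**Algorithms with accuracy $\delta$.** Such an algorithm has no direct access to $A$. At the start and after each update it receives a *view*, which lists a unit vector within $\delta$ of each current row. The errors are chosen by an adversary. The updates and the output may depend on the views and on random coins in any way.

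**Stretching algorithms with parameter $\Lambda\ge1$.** Such an algorithm may know $A$ exactly. Let $\mathcal H$ consist of the vectors $\pm\bar a_i$ and $\pm\tau e_j$, where $e_1,\dots,e_n$ is the standard basis. In each round the algorithm draws a fresh uniform unit vector $g$. It then chooses any $h\in\Lambda\operatorname{conv}\mathcal H$ and any $\gamma\in[1,2]$, and updates along the direction of $x=g+B^Th$. A failed round has $\gamma=1$.

Stretches keep $BB^T\succeq I$, so $|B^T\bar a_i|\ge1$. By Lemma 4.4(a), the algorithm of [8] is therefore a stretching algorithm with $\Lambda=2/\sigma$.

Our variant adds temporary constraints, called *guards*, which slow the growth of $B$ in directions where it is already long. It works from views of any accuracy $0\le\delta\le n^{-3}$.

> **Guarded algorithm.** For $N=n,2n,4n,\dots$:
>
> 1. Set $B=I$ and $R=1$.
> 2. **(Guarded rounds)** Repeat $N$ times:
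>    (a) The guards are the unit vectors $\pm B^Te_j/|B^Te_j|$ for those $j$ with $|B^Te_j|\ge R$.
>    (b) Run a round on the viewed rows together with the guards, allowing $\lceil\ln(16n)/\sigma^2\rceil$ steps.
>    (c) If it succeeds, update $B$ along $\bar x$ with factor 2 and set $R\leftarrow R/8$. Otherwise set $R\leftarrow2R$.
> 3. **(Plain rounds)** Run $2N$ more rounds in the same way, without guards.
> 4. **(Perceptron)** Set $x=0$. While some viewed row $b$ has $b\cdot x\le\delta|x|$, set $x\leftarrow x+b$, at most $17n^2$ times. If no such row remains, output $Bx$ and stop.

## 3 Lower Bounds

All three bounds have one source. The rows can have very small components in many directions, and a rank-one update enlarges these components in only one direction at a time. We begin by making this precise.

**Lemma 3.1.** *For any sequence of updates of total cost $\mathcal C$, there are matrices $P_+,P_-\succeq I$, each of determinant at most $e^{2\mathcal C}$, such that $P_-^{-1}\preceq BB^T\preceq P_+$ at all times.*

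**Proof:** An update adds $(\gamma^2-1)uu^T$ to $Q=BB^T$, where $u=Bv$ and $u^TQ^{-1}u=1$. Start with $P_+=I$, and add the same term to $P_+$ whenever $\gamma>1$. Then $P_+$ only increases and always dominates $Q$. Its determinant is multiplied by $1+(\gamma^2-1)u^TP_+^{-1}u\le\gamma^2$.

The update also adds $(\gamma^{-2}-1)ww^T$ to $Q^{-1}$, where $w=B^{-T}v$ and $w^TQw=1$. Build $P_-$ in the same way from the updates with $\gamma<1$. $\square$

The next proof exposes a Gaussian matrix gradually, as in lower bounds for matrix-vector queries such as [4].

**Theorem 3.2.** *Let $\rho_0\le n^{-8}$. Consider a randomized algorithm with accuracy $\rho_0^{1/8}$ whose updates have total cost at most $cn\ln(1/\rho_0)$. There is an invertible $n\times n$ matrix with radius at least $\rho_0$, and a legal way to produce its views, for which the algorithm outputs a nonzero feasible point with probability at most $2^{2-n/2}$.*

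**Proof:** Put $\epsilon=\sqrt{\rho_0}$, $k=\lfloor n/10\rfloor$ and $q=\lfloor n/1000\rfloor$. Choose $c$ so that the cost satisfies $\mathcal C<(q/5)\ln(1/\epsilon)$.

Let $G$ be an $n\times n$ standard Gaussian matrix with rows $g_i$. Let $\Sigma$ be diagonal, with $k$ entries 1 followed by $n-k$ entries $\epsilon$. Set $A=G\Sigma$. Call $G$ *good* if:

1. $|g_i|\le2\sqrt n$ for all $i$;
2. $\|G^{-1}\|\le n^2$;
3. $\det(A_IA_I^T)\ge1$ for every set $I$ of $q$ rows.

The first condition fails with exponentially small probability. The second fails with probability at most $2.35n^{-3/2}$ [15].

For the third, a $q\times k$ Gaussian matrix has a singular value below $\sqrt k-\sqrt q-s$ with probability at most $e^{-s^2/2}$ [7]. Apply this with $s=\sqrt k/2$ to the first $k$ columns of $A_I$. There are at most $e^{0.008n}$ sets $I$, and $e^{0.008n-k/8}$ tends to zero. So $G$ is good with probability at least $1/2$.

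For good $G$, the point $A^{-1}(1,\dots,1)^T$ shows that $\rho\ge\epsilon/2n^3\ge\rho_0$.

*The views.* The adversary keeps a subspace $F$, initially spanned by $e_1,\dots,e_k$, and a set of *open* rows, initially empty. It looks only at the open rows and at the projections $\Pi_Fg_i$. Given $B$, it does the following.

* While $\|\Pi_{F^\perp}B\|>\epsilon^{-1/4}$, it adds the top left singular vector of $\Pi_{F^\perp}B$ to $F$.
* It computes $p_i=B^T\Sigma\Pi_Fg_i$, and opens every row with $|p_i|<\epsilon^{1/4}$.
* It shows the exact current row for each open $i$, and $\bar p_i$ for every other $i$.

For good $G$,
$$|B^Ta_i-p_i|=\epsilon\,|B^T\Pi_{F^\perp}g_i|\le2\sqrt n\,\epsilon^{3/4}.$$
The error in a view is thus at most $4\sqrt n\,\epsilon^{1/2}\le\epsilon^{1/4}$, so the views are legal. Also, $|B^Ta_i|\le2\epsilon^{1/4}$ at the moment row $i$ is opened.

*Fewer than $q$ vectors are added to $F$.* Suppose $f_1,\dots,f_q$ are added. When $f_s$ is added, let $u_s=Bv$, where $v$ is the corresponding right singular vector. Then $f_s\cdot u_s>\epsilon^{-1/4}$, and $f_r\cdot u_s=0$ for $r>s$. Moreover $u_s^TP_+^{-1}u_s\le1$.

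Let $\Phi$ and $U$ have columns $f_s$ and $u_s$. The Cauchy–Schwarz inequality for determinants gives
$$\epsilon^{-q/2}\le\det(\Phi^TU)^2\le\det(\Phi^TP_+\Phi)\,\det(U^TP_+^{-1}U)\le e^{2\mathcal C}.$$
The last step uses $P_+\succeq I$ for the first factor and Hadamard's inequality for the second. This contradicts the bound on $\mathcal C$.

*For good $G$, fewer than $q$ rows are opened.* If the $q$ rows in $I$ were all opened, then $P_-\succeq I$ and Hadamard's inequality would give
$$e^{-2\mathcal C}\le\frac{\det(A_IA_I^T)}{\det P_-}\le\det(A_IP_-^{-1}A_I^T)\le(2\epsilon^{1/4})^{2q}.$$
This again contradicts the bound on $\mathcal C$.

*The output.* When the algorithm outputs $y$, enlarge $F$ by at most one more unit vector so that $y\in F$. Then $\Sigma y\in F$ and $\dim F\le d:=k+q$.

Every decision depends only on what has already been exposed and on the algorithm's coins. So, given the past, the vectors $\Pi_{F^\perp}g_i$ of the unopened rows are always independent standard Gaussians in $F^\perp$.

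Build an $n\times d$ matrix $H$ as follows. Each orthonormal basis vector $f$ of $F$ contributes a column at the time it enters $F$. The entry in row $i$ is $g_i\cdot f$ if that row is still unopened, and a fresh Gaussian otherwise. Pad with fresh Gaussian columns. The entries of $H$ are then independent standard Gaussians.

If $G$ is good and $y\neq 0$ is feasible, some $n-q$ rows of $H$ lie in a closed halfspace through the origin. By Wendel's theorem [16], $N$ Gaussian points in $\mathbb R^d$ do so with probability $2^{1-N}\sum_{i<d}\binom{N-1}{i}$. The event therefore has probability at most
$$\binom nq\,2^{1-n+q}\sum_{i\le d}\binom ni\le2^{1+n(0.012-0.999+0.473)}\le2^{1-n/2}.$$
Averaging over good $G$ finishes the proof. $\square$

With factors in $[1/2,2]$, the theorem bounds the number of updates. A symmetric rescaling of higher rank is a product of updates along its eigenvectors, and the theorem then bounds their total cost. Some limit on accuracy is unavoidable, since an algorithm with exact views and unlimited computation needs no updates.

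We now turn to exact arithmetic and individual inputs. Put
$$W=\ln(\omega/\tau^n)=V-n\ln(\tau/\rho).$$

**Theorem 3.3.** *Let $A$ be any matrix with $W\ge C(n\ln(n\Lambda)+\ln m)$, and run any stretching algorithm with parameter $\Lambda$. With probability at least $1-e^{-W/2000}$, we have $\rho(B)<1/4n$ throughout the first $W/4000$ rounds.*

**Proof:** Put $\theta=1/4\Lambda n$, $\ell=\ln(1/\tau)$ and $j=\lceil W/2\ell\rceil$. Since $W\le n\ell$, we have $j<n$ and $\tau\le\theta^2$.

For $h\in\mathcal H$, define
$$\mu(h)=\max\{B^Th\cdot y:\ y\in B^{-1}K,\ |y|\le1\}.$$
Initially every $\mu(h)$ is at most $\tau$. At all times $\rho(B)\le\max_h\mu(h)$. We stop the process when some $\mu(h)$ reaches $\theta$.

*A subspace that the algorithm cannot affect.* The symmetric convex body
$$S=\{y:|y|\le1,\ |\bar a_i\cdot y|\le\tau\text{ for all }i\}$$
contains the part of $K$ in the unit ball. After $t$ rounds, $S'=(\theta/\tau)B^{-1}S$ has at least $2^{-t}\theta^ne^W$ times the volume of the unit ball. It lies in the ball of radius $e^\ell$.

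By John's theorem, $S'$ contains a centered ellipsoid whose semi-axes have product at least $n^{-n/2}2^{-t}\theta^ne^W$. For $t\le W/4000$ this is at least $e^{W/2}$. So at least $j$ semi-axes have length at least 1. Let $L$ be the span of $j$ of them.

Every unit vector $y\in L$ lies in $S'$, so $|B^Th\cdot y|\le\theta$ for all $h\in\mathcal H$. Whatever the algorithm chooses in the next round,
$$|x|\ge|\Pi_Lg|-\Lambda\theta.\tag2$$

*One round.* Fix $h\in\mathcal H$. Let $w$ be the projection of $B^Th$ onto the cone $B^{-1}K$. Then $|w|=\mu(h)$, and $B^Th\cdot y\le w\cdot y$ on that cone.

Let $\Gamma=I+(\gamma-1)\bar x\bar x^T$ be the update. If $y$ is in the new cone, then $\Gamma y$ is in the old one. Hence the new value satisfies
$$\mu'(h)\le|\Gamma w|\le\mu(h)\sqrt{1+3(\bar x\cdot\bar w)^2}.$$
We may assume $w\ne0$. Since $\bar w\in B^{-1}K$ and the process has not stopped,
$$|x\cdot\bar w|\le|g\cdot\bar w|+\Lambda\theta.\tag3$$

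The event $|\Pi_Lg|<\frac12\sqrt{j/n}$ has probability at most $e^{-0.3j}$ [6]. Outside this event, (2), (3) and $\Lambda\theta\le1/4\sqrt n$ give
$$(\bar x\cdot\bar w)^2\le\frac{32n(g\cdot\bar w)^2+2}{j}.$$
The even moments of $\sqrt n\,g\cdot\bar w$ are at most those of a standard Gaussian. With $p=j/200$, it follows that
$$\mathbb E\big[(\mu'(h)/\mu(h))^p\big]\le2^pe^{-0.3j}+e^{0.015}\,\mathbb E\,e^{0.24n(g\cdot\bar w)^2}\le1+\frac{e^{0.015}}{\sqrt{0.52}}\le3.$$

*Conclusion.* Apply Markov's inequality to the stopped process, and take a union bound over $\mathcal H$. The probability of stopping within $T\le W/4000$ rounds is at most
$$2(m+n)\,3^T(\tau/\theta)^p\le2(m+n)\,3^Te^{-W/800}\le e^{-W/2000}.\qquad\square$$

Each round of the algorithm of [8] succeeds with conditional probability at least $1/10$, by Lemma 4.4(c). By Azuma's inequality, these rounds therefore make up $\Omega(W)$ iterations, with probability $1-e^{-\Omega(W)}$.

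The theorem is strongest when $\tau$ is close to $\rho$. The next lemma shows that this is typical, whatever the widths of the cone.

**Lemma 3.4.** *Let $P=\{p\in\mathbb R^{n-1}:h_i\cdot p\le1,\ i\le m\}$ lie in the unit ball, with $1\le|h_i|\le\kappa$. Let $D$ be diagonal with entries $1\ge w_1\ge\dots\ge w_{n-1}=w>0$, and let $U$ be a uniformly random rotation. Let $A$ have rows $(1,-D^{-1}Uh_i)$. With probability at least $1-1/n$,*
$$w/2\kappa\le\rho\le\tau\le2\kappa mn^2w.$$
*In that case $V$ and $W$ both equal $\ln(1/w)+\sum_i\ln(w_i/w)$, up to $O(n\ln(\kappa mn))$.*

**Proof:** Each row has length at most $2\kappa/w$, so the point $(1,0)$ gives the bound on $\rho$.

The cone $K$ is generated by $\{1\}\times DUP$. Hence each row has product at most $2\kappa$ with any unit vector of $K$. With probability at least $1-1/n$, the last coordinate of every $Uh_i$ has absolute value at least $1/mn^2$. Then every row has length at least $1/mn^2w$, which bounds $\tau$.

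Finally, the part of $K$ in the unit ball lies between the parts with first coordinate at most $1/2$ and at most $1$. Since $P$ contains a ball of radius $1/\kappa$, we get $\ln\omega=\sum_i\ln w_i\pm O(n\ln 2\kappa)$. $\square$

Theorem 3.3 bounds the growth of the radius, which is what the analysis in [8] measures. The algorithm could still halt earlier through a lucky cancellation. The next example rules this out.

**Theorem 3.5.** *Let $\epsilon\le n^{-20}$, and let $A$ have rows*
$$a_1=-e_1,\qquad a_2=e_1-\epsilon^2e_2,\qquad a_i=e_1+\epsilon e_2+\epsilon^4e_i\quad(3\le i\le n).$$
*Then $\epsilon^6\le\rho\le\epsilon^5$. With probability at least $1-1/n$, the algorithm of [8] runs for $\Omega(n\log(1/\rho))$ iterations and $\Omega(n^3\log(1/\rho))$ perceptron steps before it halts.*

**Proof:** A unit vector $y\in K$ has $\epsilon^2y_2\le y_1\le0$ and $\epsilon|y_2|\le\epsilon^4$. Therefore
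$$|y_1|\le\epsilon^5,\qquad|y_2|\le\epsilon^3,\qquad a_i\cdot y\le\epsilon^4\ \text{ for all }i.\tag4$$
This gives $\rho\le\epsilon^5$. The point $(-\epsilon^5,-2\epsilon^3,4,\dots,4)$ gives $\rho\ge\epsilon^6$.

We make three observations, all valid as long as $\|B\|\le\epsilon^{-1/2}$.

*The perceptron phase fails.* Its result is $x=B^Th$, where $h=\sum_in_ia_i/|B^Ta_i|$. The $n_i$ are nonnegative integers whose sum is between 1 and $16n^2$. The denominators lie in $[1,2\epsilon^{-1/2}]$. There are three cases.

* If $n_i>0$ for some $i\ge3$, then $h_2\ge\epsilon^{3/2}/2-16n^2\epsilon^2$.
* Otherwise, if $n_2>0$, then $|h_2|\ge\epsilon^{5/2}/2$.
* Otherwise $|h_1|\ge\epsilon^{1/2}/2$.

In each case $|x|\ge|h|\ge\epsilon^3$. If $Bx$ were feasible, (4) would give $|x|^2=h\cdot Bx\le16n^2\epsilon^{7/2}|x|$, a contradiction. So the phase uses all $16n^2$ steps.

*A round is unlikely to find a feasible point.* Let $e$ be the direction of $B^Te_1$, and let $\Pi$ be the projection onto $e^\perp$. Every current row is within $4\sqrt\epsilon$ of $\pm e$. By Lemma 4.4(a),
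$$|\Pi(x-g)|\le\zeta:=256n\sqrt\epsilon.$$
Choose a unit vector $f=B^T(\alpha_1e_1+\alpha_2e_2)$ orthogonal to $e$. Then $\alpha_1^2+\alpha_2^2\le1$. If $Bx\in K$, then $|f\cdot x|\le2\epsilon^{5/2}$ by (4), and so $|f\cdot g|\le2\zeta$. This has probability at most $2\zeta\sqrt n$.

*The matrix $B$ grows slowly.* In a successful round, the first two rows force $|\bar x\cdot e|\le2\sigma$. If also $|\Pi g|\ge1/2$, then $|x|\ge1/3$. In that case every unit vector $u$ satisfies
$$|u\cdot\bar x|\le3|\Pi u\cdot g|+1/n.$$
The probability that $|\Pi g|<1/2$ is at most $4/3n$. Hence $\mathbb E[(u\cdot\bar x)^2;\text{ success}]\le20/n$ for each fixed $u$. A stretch adds $3|B\bar x|^2$ to $\|B\|_F^2$. So a round multiplies $\|B\|_F^2$ by at most $1+60/n$ in expectation.

Now let $T=\lfloor(n/120)\ln(1/\epsilon)\rfloor$. By Markov's inequality for the stopped process, $\|B\|$ exceeds $\epsilon^{-1/2}$ within $T$ rounds with probability at most $n\sqrt\epsilon$. The algorithm halts before that, within $T$ rounds, with probability at most $2\zeta\sqrt n\,T$. By Lemma 4.4(c) and Azuma's inequality, $T$ rounds contain fewer than $T/20$ successes with probability $e^{-\Omega(T)}$. These probabilities sum to less than $1/n$. $\square$

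Thus Theorem 3.2 of [8] is tight. The step count in its Theorem 3.3 is tight up to the factor $\log n$.

## 4 Analysis of the Guarded Algorithm

The idea is that a translate of the ellipsoid $\{Bv:|v|\le1\}$ always fits inside $K$. Each stretch doubles its volume, while the guards keep it within distance roughly $1/\rho$ of the origin. There is room for only about $V$ doublings. Dadush, Végh and Zambelli [5] use a related volume argument for the same stretch on infeasible systems.

In this section the rows $a_i$ have unit length and $\beta=1+2\sigma$. In a successful round, each true current row $b$ has $s=b\cdot\bar x\ge-\sigma-\delta\ge-3\sigma/2$. For such $s\le 1$,
$$\sqrt{1+3s^2}\le\beta+s.\tag5$$
Indeed, the left side is at most $1+s$ for $s\ge0$, and at most $1+3s^2/2$ for $s<0$.

**Lemma 4.1.** *Let $z$ be the center of $A$. After $t$ successful rounds,*

*(a) $1/\rho(B)\le\beta^t\big(2\sqrt n+|B^{-1}z|/\rho\big)$;*

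*(b) $2^t\le\omega\,\beta^{nt}\big(1/\rho+3\sqrt n\,\|B\|\big)^n$.*

**Proof:** Let $u_r$ be the vector $B\bar x$ just before the $r$th stretch, and put $Y=\sum_{r\le t}\beta^{t-r}u_r$. By (5), the $r$th stretch changes $|B^Ta_i|$ to at most $\beta|B^Ta_i|+a_i\cdot u_r$. By induction,
$$|B^Ta_i|\le\beta^t+a_i\cdot Y\le a_i\cdot y,\qquad\text{where } y=Y+\beta^tz/\rho.\tag6$$

We have $BB^T=I+3\sum_ru_ru_r^T$. So the matrix with columns $B^{-1}u_r$ has norm at most $1/\sqrt3$, and
$$|B^{-1}Y|\le\frac{\beta^t}{\sqrt{3(\beta^2-1)}}\le2\sqrt n\,\beta^t.$$

By (6), the point $B^{-1}y$ has product at least 1 with every current row. This proves (a).

Also by (6), the ellipsoid $\{y+Bv:|v|\le1\}$ lies in $K$. Its volume is $2^t$ times that of the unit ball. Its points have norm at most $\beta^t(1/\rho+3\sqrt n\|B\|)$. This proves (b). $\square$

The next lemma is the main lemma of [8], restated in expectation. It uses their choice of a new center.

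**Lemma 4.2.** *If a plain round changes the radius from $\rho_1$ to $\rho_2$, then*
$$\mathbb E[\rho_2^{-2}]\le\Big(1-\frac1{11n}\Big)\rho_1^{-2}+\frac12.$$

**Proof:** Let $z$ be the current center, and suppose the round succeeds. By (5), the point
$$y=(I+\bar x\bar x^T)^{-1}(\beta z/\rho_1+\bar x)$$
has product at least 1 with every new current row. Writing $r=\beta\,\bar x\cdot z/\rho_1$, we get
$$\rho_2^{-2}\le|y|^2=\beta^2\rho_1^{-2}+2r+1-\tfrac34(r+1)^2\le\beta^2\rho_1^{-2}\Big(1-\tfrac12(\bar x\cdot z)^2\Big)+\tfrac12.$$
A failed round leaves the radius unchanged.

If $g\cdot z\ge1/2\sqrt n$, then Lemma 4.4 shows that the round succeeds and $\bar x\cdot z\ge0.99\,g\cdot z$. By Lemma 4.4(c),
$$\mathbb E\big[(g\cdot z)^2;\ g\cdot z\ge1/2\sqrt n\big]\ge\frac1{2n}-\frac{0.2}{4n}=\frac{0.45}n.$$
The lemma follows because $\beta^2(1-0.22/n)\le1-1/11n$. $\square$

**Theorem 4.3.** *On every input with $\rho>0$, and with any views of accuracy $\delta\le n^{-3}$, the guarded algorithm finds a strictly feasible point in an expected $O(V+n\log n)$ rounds. Each round takes $O((m+n)n^3\log n)$ arithmetic operations.*

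**Proof:** It suffices to show that a pass with $N\ge C(V+n\ln n)$ succeeds with probability at least $0.8$. Let $z$ be the center of $A$, and put $R^*=8\sqrt n/\sigma\rho$. Call a guarded round *early* if $|B^{-1}z|>\rho$ at its start. Since $|B^{-1}z|$ never increases, the early rounds come first.

*The threshold stays small.* Consider an early round with $R\ge R^*$, and let $z'$ be the direction of $B^{-1}z$. Every guard has product at least $-1/R\rho\ge-\sigma/8\sqrt n$ with $z'$. Every viewed row has product at least $-\delta\ge-\sigma/8\sqrt n$ with $z'$.

If $g\cdot z'\ge1/2\sqrt n$, Lemma 4.4(b) gives $|x|\ge1/4\sqrt n$ throughout. The round then succeeds by Lemma 4.4(a). This happens with probability at least $0.3$.

Since $0.7\cdot2^{0.1}+0.3\cdot8^{-0.1}<1$, such a round does not increase $R^{0.1}$ in expectation. Any other early round ends with $R\le2R^*$. So, with $s$ counting early rounds,
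$$R^{0.1}+(N-s)(2R^*)^{0.1}$$
is a nonnegative supermartingale. With probability at least $0.9$, the threshold therefore stays below $\hat R=2R^*(20N)^{10}$ through the end of the last early round. Assume that it does.

*Not all guarded rounds are early.* Suppose all $N$ are early and $t$ of them succeed. The final threshold is $2^{N-4t}$, so $N\le4t+\log_2\hat R$.

A stretch multiplies $|B^Te_j|$ by at most $\sqrt{1+3\sigma^2}\le\beta$ if $j$ is guarded. Otherwise it leaves $|B^Te_j|$ below $2\hat R$. Hence $\|B\|\le2\sqrt n\,\hat R\beta^t$, and Lemma 4.1(b) gives
$$2^t\le\omega\,(7n\hat R)^n\beta^{2nt}\le e^V(7n\rho\hat R)^ne^{t/8}.$$
As $\rho\hat R$ is polynomial in $N$, we get $t=O(V+n\ln N)$. By (1), $\log_2\hat R$ obeys the same bound. So $N=O(V+n\ln N)$, which is false when $C$ is large enough.

*The last two steps.* At the end of step 2 we thus have $|B^{-1}z|\le\rho$. Lemma 4.1(a) gives $\rho(B)^{-2}\le9n\,e^{N/8n}$. By Lemma 4.2, after the $2N$ plain rounds,
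$$\mathbb E[\rho(B)^{-2}]\le9n\,e^{N/8n-2N/11n}+11n/2\le15n.$$
So $\rho(B)\ge1/4n$ with probability at least $0.9$. In that case step 4 succeeds, by Lemma 4.5. $\square$

By (1), Theorem 4.3 matches Theorem 3.2 when $\rho_0\le n^{-24}$. Resetting $B$ between passes only doubles the cost.

It also shows that Theorem 3.3 is tight within its class when $\tau/\rho$ is polynomial in $n$. Take $\delta=0$ and hold $R$ fixed at $R^*$. Since $R^*\ge1/\tau$, a pass is then a stretching algorithm with $\Lambda=2/\sigma$. The proof above applies with $\hat R=R^*$. The inequality $N\le4t$ now holds with high probability by Azuma's inequality, because every early round succeeds with probability at least $0.3$.

We end with the two classical lemmas used above, in the form we need.

**Lemma 4.4 (after [3]).** *Consider a round started at $g$, and let $z$ be a fixed unit vector.*

*(a) Each step multiplies $|x|^2$ by at most $1-\sigma^2$. The step lengths sum to at most $2/\sigma$.*

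*(b) If every vector $b$ used has $b\cdot z\ge-\eta$, where $\eta\ge0$, then $x\cdot z\ge g\cdot z-2\eta/\sigma$ throughout.*

*(c) The density of $g\cdot z$ is at most $\sqrt{n/2\pi}$. In particular, a round of the algorithm of [8] succeeds with probability at least $1/10$.*

**Proof:** A step of length $l\ge\sigma|x|$ lowers $|x|^2$ by $l^2$. So it lowers $|x|$ by at least $\sigma l/2$, and it lowers $x\cdot z$ by at most $\eta l$. This gives (a) and (b).

The density in (c) is at most $\Gamma(n/2)/\big(\sqrt\pi\,\Gamma((n-1)/2)\big)\le\sqrt{n/2\pi}$. Hence $g$ has product at least $1/\sqrt n$ with the current center with probability at least $1/2-1/\sqrt{2\pi}>1/10$. Then $|x|\ge1/\sqrt n$ throughout, so the round cannot use all its steps. $\square$

**Lemma 4.5 (Block–Novikoff, with errors).** *If $\rho(B)\ge1/4n$, step 4 outputs a strictly feasible point.*

**Proof:** A step raises $|x|^2$ by at most $1+2\delta|x|$, so $|x|\le\sqrt t+2\delta t$ after $t$ steps. The product of $x$ with the current center is at least $t(\rho(B)-\delta)$. Thus $t\le(\rho(B)-3\delta)^{-2}<17n^2$. When the loop ends, every true current row has a positive product with $x$. $\square$

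## 5 The Standard Form

In this section we evaluate $V$ for the usual reduction from optimization to feasibility. Fix a linear program
$$\max\ c^Tx,\qquad Mx\le b,\quad x\ge0,$$
with $c$ and the rows of $M$ nonzero. Suppose it has an interior point, a finite optimal value $v$, and an optimal face of dimension $d$. For $0<\epsilon\le1$, an $\epsilon$-optimal point is obtained from any strict solution of
$$Mx\le bx_0,\qquad x\ge0,\qquad x_0\ge0,\qquad c^Tx\ge(v-\epsilon)x_0.$$

Move from an optimal point toward an interior point, by a small multiple of $\epsilon$. This shows that $\rho=\Omega(\epsilon)$.

At $\epsilon=0$ the system defines a cone of dimension $d+1$ in $\mathbb R^{n+1}$. By Hoffman's bound [11], every solution in the unit ball is within $O(\epsilon)$ of that cone. Hence $\omega=O(\epsilon^{n-d})$, and
$$V\le(d+1)\ln(1/\epsilon)+O(1).$$
So far the implied constants depend on the program. By Theorem 4.3, the expected number of rescalings is at most $C(d+1)\ln(1/\epsilon)$ with $C$ absolute, plus a term independent of $\epsilon$.

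For comparison, $t$ updates with factors in $[1/2,1]$ multiply the solid angle by at most $2^t$. An algorithm that only shrinks by such factors therefore needs at least $(n-d)\log_2(1/\epsilon)-O(1)$ updates to bring the radius up to any level independent of $\epsilon$.

Two questions remain. We have not shown that the algorithm of [8] meets the bound $O(V+n\log n)$ without guards. Also, Theorem 3.3 gives nothing when $\tau$ is much larger than $\rho$, as it is for the systems in this section.

## References

[1] A. Belloni, R. Freund and S. Vempala. An efficient rescaled perceptron algorithm for conic systems. *Math. Oper. Res.* 34, 2009.

[2] U. Betke. Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem. *Discrete Comput. Geom.* 32, 2004.

[3] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22, 1998.

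[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[5] D. Dadush, L. Végh and G. Zambelli. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427.

[6] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 2003.

[7] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[8] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.* 114, 2008. Theorem numbers refer to the preliminary version.

[9] A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu. An improved rescaled perceptron algorithm for differentially private linear programming. arXiv:2612.27201.

[10] R. Hoberg and T. Rothvoss. An improved deterministic rescaling for linear programming algorithms. arXiv:1612.04782.

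[11] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[12] D. Li and T. Terlaky. Examples with decreasing largest inscribed ball for deterministic rescaling algorithms. Optimization Online, 2015.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] J. Peña and N. Soheili. A deterministic rescaled perceptron algorithm. *Math. Program.* 155, 2016.

[15] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[16] J. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
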